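\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Retr}{\mathrm{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diam}{diam}

\title{Gradient descent with a stabilized line-search\\
avoids strict saddles for a simple reason}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu\c{s}at and Boumal proved that gradient descent with a stabilized Armijo line-search avoids the strict saddles of any $C^2$ function, for almost every initial step size, both in $\Rn$ and on manifolds with a real-analytic retraction.
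Their proof rests on the center stable manifold theorem.
We give a short proof that uses only calculus and basic measure theory.
Completing a square shows that, near a saddle, a discounted squared distance between two trajectories is convex in time.
This forces the points trapped near the saddle to form a null set.

The proof also sharpens the theorem: only countably many initial step sizes are exceptional, and this is optimal.
\end{abstract}

\section{Introduction}

Gradient descent (GD) started from a random point is not expected to converge to a saddle.
\citet{lee2016} and \citet{panageas2017} proved this for strict saddles and a small constant step size.
\citet{musat2025} then obtained the same conclusion for a backtracking line-search, whose steps may be large and depend on the iterates.

These proofs delegate their hardest step to the Center Stable Manifold Theorem (CSMT).
That theorem solves a fixed-point problem in a function space to build an invariant graph, and shows that the graph contains every trajectory that stays near the saddle.
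Saddle avoidance then uses a single consequence: those trajectories start in a set of measure zero.
This raises a question:
\begin{center}
\emph{Can one see directly that the points trapped near a strict saddle have measure zero?}
\end{center}
We show that one can, by completing a square.
Together with a counting argument for the step sizes, this gives a self-contained proof of the theorem of Mu\c{s}at and Boumal in its full generality.

\subsection{The line-search theorem in $\Rn$}

Let $f \colon \Rn \to \reals$ be $C^2$, and write $g_\alpha(x) = x - \alpha \grad f(x)$ for a gradient step of size $\alpha$.
Algorithm~\ref{algo} is the method of \citet[Alg.~1]{musat2025}.
It backtracks according to Armijo's rule, but it does not reset the step size while the gradient is small.
The inner loop terminates: at a critical point the first trial is accepted, and elsewhere $f(x) - f(g_\alpha(x)) = \alpha \|\grad f(x)\|^2 + o(\alpha)$ as $\alpha \to 0$.

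\begin{algorithm}[t]
\caption{Stabilized Armijo gradient descent \citep{musat2025}}
\label{algo}
\begin{algorithmic}[1]
\Statex \textbf{Input:} initial point $x_0$, parameters $\tau, r \in (0,1)$ and $\bar\alpha, \varepsilon > 0$
\State $\alpha \gets \bar\alpha$
\For{$t = 0, 1, 2, \dots$}
  \State \textbf{while} $f(x_t) - f(g_\alpha(x_t)) < r \alpha \|\grad f(x_t)\|^2$ \textbf{do} $\alpha \gets \tau\alpha$
  \State $\alpha_t \gets \alpha$ \ and \ $x_{t+1} \gets g_{\alpha_t}(x_t)$
  \State \textbf{if} $\|\grad f(x_{t+1})\| \geq \varepsilon$ \textbf{then} $\alpha \gets \bar\alpha$ \Comment{Reset}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}
A critical point of $f$ is a \emph{strict saddle} if the Hessian there has a negative eigenvalue.
An algorithm \emph{avoids the strict saddles} of $f$ if the initial points from which it converges to one of them form a null set, that is, a set of measure zero.
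\end{definition}

\begin{theorem} \label{thm:euclid}
Let $f \colon \Rn \to \reals$ be $C^2$, and let $\tau, r \in (0,1)$ and $\varepsilon > 0$.
For all but countably many $\bar\alpha > 0$, Algorithm~\ref{algo} avoids the strict saddles of $f$.
\end{theorem}

This is \citep[Thm.~1]{musat2025}, with ``almost any $\bar\alpha$'' strengthened to ``all but countably many $\bar\alpha$''.
Any given countable set of step sizes can fail (Remark~\ref{rem:sharp}).

\subsection{Proof ideas}

We keep the outer structure of the original proof.
A run that converges to a saddle eventually uses a constant step size, so one of its iterates is trapped near the saddle by a single map $g_\alpha$.
That iterate is the image of $x_0$ under one of countably many compositions of gradient steps.
Two facts then finish the job (Section~\ref{sec:linesearch}), and the simplification lies in their proofs.

\begin{description}
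\item[Trapped points form a null set (Section~\ref{sec:local}).]
At the saddle, the differential $A$ of $g_\alpha$ is symmetric and has an eigenvector $e$ with eigenvalue $\lambda > 1$.
By symmetry,
\[
  c^{-2}|A^2 v|^2 - 2c^{-1}|Av|^2 + |v|^2 = |(c^{-1}A^2 - I)v|^2 .
\]
For $c \in (1, \lambda^2)$ outside the spectrum of $A^2$, this square is positive definite, so it absorbs the nonlinear errors.
Hence $c^{-t}|x_t - y_t|^2$ is convex in $t$ for any two trapped trajectories.
A bounded convex sequence never increases, yet this one increases at once if $x_0 - y_0$ is a nonzero multiple of $e$.
Thus each line parallel to $e$ contains at most one trapped point.

\item[Preimages of null sets are null (Section~\ref{sec:maps}).]
A given point is singular for $g_\alpha$ only for isolated values of $\alpha$.
By a pigeonhole argument, only countably many of the maps $g_\alpha$ can then be singular on a set of positive measure.
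\end{description}

The first argument replaces the CSMT together with its proof.
It needs no cutoff, no splitting into stable and unstable subspaces, no function space and no fixed-point theorem.
The second replaces the Fubini argument in the joint variable $(x, \alpha)$ and the lemmas supporting it \citep[Lems.~1, 4 and~5]{musat2025}.
It is also the source of the sharper conclusion.

\subsection{The Riemannian case}

Let $\calM$ be a manifold (Hausdorff and second countable) with a smooth Riemannian metric.
A \emph{retraction} is a smooth map $\Retr \colon \T\calM \to \calM$, written $\Retr(x,v) = \Retr_x(v)$, with $\Retr_x(0) = x$ and $\D\Retr_x(0) = I$.
Algorithm~\ref{algo} makes sense as written with the Riemannian gradient and the maps
\[
  g_\alpha(x) = \Retr_x(-\alpha \grad f(x)), \qquad \alpha \in \reals.
\]

\begin{theorem} \label{thm:main}
Let $\calM$ be a real-analytic manifold with a Riemannian metric and a real-analytic retraction.
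Let $f \colon \calM \to \reals$ be $C^2$, and let $\tau, r \in (0,1)$ and $\varepsilon > 0$.
For all but countably many $\bar\alpha > 0$, Algorithm~\ref{algo} avoids the strict saddles of $f$.
\end{theorem}

This contains Theorem~\ref{thm:euclid} and implies \citep[Thms.~3 and~9]{musat2025}.
It is the statement we prove.
The metric need not be analytic or complete, the gradient need not be globally Lipschitz, and the saddles may be degenerate and non-isolated.

\subsection{Related work}

\paragraph{Saddle avoidance through invariant graphs.}
The passage from local to global avoidance by countable covers and preimages is due to \citet{lee2016,lee2019} and \citet{panageas2017}.
For the local statement, \citet{musat2025} cite the CSMT of \citet[Thm.~5.1]{hirsch1977}.
Several papers instead prove a variant suited to their setting.
\citet{cheridito2022} allow a singular, diagonalizable differential.
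\citet{musat2026} treat non-autonomous systems with the graph transform, and \citet{qiu2026} treat stochastic recursions with the Lyapunov--Perron method.
All three construct Lipschitz graphs that contain the trapped points.

\paragraph{Comparing two trajectories.}
This idea has a long history.
It appears in the cone estimates within proofs of the Hadamard--Perron theorem \citep[\S6.2]{katok1995}, which split the difference of two trajectories into two spectral components and track both.
Such estimates can also be used to prove Lemma~\ref{lem:local}.
Our argument is closer to the two-point Lyapunov functions of \citet{lewowicz1980}, and to the logarithmic convexity method for evolution equations \citep{agmon1967}.
In optimization, \citet{jin2017} compare two initial points that differ along a direction of negative curvature, in order to bound the width of the region where GD is slow to escape.
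They assume small steps and a Lipschitz Hessian.
\citet[\S IV]{dixit2021} show under similar regularity assumptions that, once the distance from a GD trajectory to a nearby saddle increases, it keeps increasing locally.
We are not aware of an earlier proof of almost sure avoidance through convexity of the discounted squared distance.

\paragraph{Generic step sizes.}
That GD pulls null sets back to null sets for almost every step size was used by \citet{cheridito2022} for piecewise polynomial costs, and shown by \citet{craciun2025} for networks with piecewise analytic activations.
\citet{musat2025} proved it for all $C^2$ costs.
From them we borrow the observation that $\D g_\alpha(x)$ is analytic in $\alpha$ even though $f$ is only $C^2$, as well as the stabilization argument of Lemma~\ref{lem:stable}.
Both are proved below.

\section{Trapped points near an unstable fixed point} \label{sec:local}

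We equip $\calM$ with its Riemannian volume.
This measure is $\sigma$-finite, and its null sets are the sets that are Lebesgue null in every chart.
Beyond calculus (including the inverse function theorem) and the basic properties of measures, we use three textbook facts:
\begin{itemize}
\item $C^1$ diffeomorphisms preserve null sets.
\item Every open cover of a subset of $\calM$ has a countable subcover (Lindel\"of's lemma).
\item A real-analytic function on an open interval vanishes identically if its zeros accumulate in that interval (the identity theorem).
\end{itemize}

\subsection{A counting lemma}

The following standard form of the pigeonhole principle serves twice.

\begin{lemma} \label{lem:count}
Let $(E_s)_{s \in \reals}$ be measurable sets in a $\sigma$-finite measure space $(X, \mu)$.
Assume that, for each $x \in X$, the set $\{ s \mid x \in E_s \}$ has no accumulation point in $\reals$.
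Then $\mu(E_s) = 0$ for all but countably many $s$.
\end{lemma}

\begin{proof}
After splitting $X$ into countably many pieces, we may assume $\mu(X) < \infty$.
If the claim fails, then for some integer $k \geq 1$ there are distinct $s_1, s_2, \ldots \in [-k,k]$ with $\mu(E_{s_j}) \geq 1/k$.
The sets $\bigcup_{j \geq m} E_{s_j}$ decrease with $m$ and have measure at least $1/k$, hence so does their intersection.
A point of that intersection lies in $E_{s_j}$ for infinitely many $j$, and these $s_j$ accumulate: a contradiction.
\end{proof}

\subsection{Local avoidance by convexity}

For a continuous map $g \colon \calM \to \calM$ and an open set $U$, the points \emph{trapped} in $U$ form the Borel set
\[
  W(g, U) = \{ x \in \calM \mid g^t(x) \in U \text{ for all } t \geq 0 \},
\]
where $g^t$ is the $t$-fold composition of $g$.

\begin{lemma} \label{lem:local}
Let $x^*$ be a fixed point of a $C^1$ map $g \colon \calM \to \calM$.
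Assume $\D g(x^*)$ is self-adjoint and has an eigenvalue $\lambda > 1$.
Then $W(g,U)$ is null for some open neighborhood $U$ of $x^*$.
\end{lemma}

\begin{proof}
Work in a chart centered at $x^*$ whose coordinate basis is orthonormal at $x^*$, and let $|\cdot|$ be the Euclidean norm of the chart.
Then $A = \D g(0)$ is a symmetric matrix.
Choose $e \neq 0$ with $Ae = \lambda e$, and choose $c \in (1, \lambda^2)$ that is not an eigenvalue of $A^2$.
For $x, y$ near $0$, set
\[
  v = x - y \qquad \text{and} \qquad u_t = c^{-t} \, |g^t(x) - g^t(y)|^2 ,
\]
for as long as both trajectories stay in the chart.

For $t = 1, 2$, the map $g^t - A^t$ is $C^1$ with zero differential at $0$.
The mean value inequality thus gives $g^t(x) - g^t(y) = A^t v + o(|v|)$ as $(x,y) \to (0,0)$.
Since $|Av|^2 = \langle v, A^2 v \rangle$, it follows that
\begin{align*}
  u_2 - 2u_1 + u_0 &= |(c^{-1}A^2 - I)v|^2 + o(|v|^2), \\
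  u_1 - u_0 &= (c^{-1}\lambda^2 - 1)\,|v|^2 + o(|v|^2) \qquad \text{if } v \in \reals e .
\end{align*}
The matrix $c^{-1}A^2 - I$ is invertible and $c^{-1}\lambda^2 > 1$, so each leading term is at least a positive constant times $|v|^2$.
Hence there is an open ball $U$ around $0$ such that, for all $x, y \in U$,
\begin{align}
  u_2 - 2u_1 + u_0 &\geq 0, \label{eq:convex} \\
  u_1 - u_0 &> 0 \qquad \text{if $x - y$ is a nonzero multiple of $e$.} \label{eq:increase}
\end{align}

Now let $x, y \in W := W(g,U)$.
Applying \eqref{eq:convex} to the pair $g^t(x), g^t(y)$ and dividing by $c^t$ gives $u_{t+2} - 2u_{t+1} + u_t \geq 0$ for all $t \geq 0$.
The sequence $(u_t)$ is therefore convex, so
\[
  u_0 + t\,(u_1 - u_0) \leq u_t \leq \diam(U)^2 \qquad \text{for all } t \geq 0 .
\]
This forces $u_1 \leq u_0$.
By \eqref{eq:increase}, no two points of $W$ differ by a nonzero multiple of $e$.
In other words, the translates $W + se \subseteq \Rn$, $s \in \reals$, are pairwise disjoint.
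By Lemma~\ref{lem:count} one of them is Lebesgue null, hence so is $W$.
\end{proof}

\section{The iteration maps with a constant step size} \label{sec:maps}

From here on, $\calM$, $\Retr$ and $f$ are as in Theorem~\ref{thm:main}.
In particular, each $g_\alpha$ is $C^1$.

\subsection{The differential}

Fix $x \in \calM$ and $a \in \reals$, and choose real-analytic charts around $x$ and around $g_a(x)$.
The first one induces a chart of $\T\calM$, in which $-\grad f$ is represented by a $C^1$ map $V$.
For $\alpha$ near $a$, the chain rule gives
\begin{equation} \label{eq:Dg}
  \D g_\alpha(x) = \partial_1 \Retr\big(x, \alpha V(x)\big) + \alpha \, \partial_2 \Retr\big(x, \alpha V(x)\big) \, \D V(x).
\end{equation}
If $x$ is a critical point of $f$, then $g_\alpha(x) = x$ and we may use the same chart twice.
In that case $\partial_1 \Retr(x,0) = \partial_2 \Retr(x,0) = I$ by definition of a retraction, and $\D V(x)$ represents $-\Hess f(x)$ because $V(x) = 0$.
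Thus
\begin{equation} \label{eq:Dgcrit}
  \D g_\alpha(x) = I - \alpha \Hess f(x) \qquad \text{at every critical point } x.
\end{equation}

\subsection{The Luzin $N^{-1}$ property}

A map has the \emph{Luzin $N^{-1}$ property} if the preimage of every null set is null.
This property is preserved under composition.

\begin{lemma} \label{lem:luzin}
For all but countably many $\alpha$, the map $g_\alpha$ has the Luzin $N^{-1}$ property.
\end{lemma}

\begin{proof}
Let $\Sigma_\alpha$ be the closed set of points where $\D g_\alpha$ is singular.
Fix $x$ and let $Z = \{ \alpha \in \reals \mid x \in \Sigma_\alpha \}$.
Near any $a \in \reals$, the set $Z$ is the zero set of the determinant of \eqref{eq:Dg}.
That determinant is real analytic in $\alpha$, because $\Retr$ is real analytic while $V(x)$ and $\D V(x)$ are constants.
By the identity theorem, the accumulation points of $Z$ are exactly its interior points, so they form a closed and open subset of $\reals$.
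This subset does not contain $0$, since $g_0$ is the identity, and so it is empty.
Lemma~\ref{lem:count} now shows that $\Sigma_\alpha$ is null for all but countably many $\alpha$.

Fix such an $\alpha$.
By the inverse function theorem and Lindel\"of's lemma, $\calM \setminus \Sigma_\alpha$ is covered by countably many open sets $O_j$, on each of which $g_\alpha$ is a $C^1$ diffeomorphism onto an open set.
If $N$ is null, then so is $g_\alpha^{-1}(N) \subseteq \Sigma_\alpha \cup \bigcup_j (g_\alpha|_{O_j})^{-1}(N)$.
\end{proof}

\section{Saddle avoidance with the stabilized line-search} \label{sec:linesearch}

The rules of the line-search enter only through the next lemma, and through the fact that all step sizes lie in the countable set $\Lambda = \{ \tau^i \bar\alpha \mid i = 0, 1, 2, \ldots \}$.

\begin{lemma} \label{lem:stable}
If the iterates of Algorithm~\ref{algo} converge to a critical point $x^*$, then the sequence $(\alpha_t)$ is eventually constant.
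\end{lemma}

\begin{proof}
Let $K$ be a compact neighborhood of $x^*$.
Since $f \circ \Retr$ is $C^2$, Taylor's theorem provides $C > 0$ such that
\[
  f(\Retr_x(v)) \leq f(x) + \langle \grad f(x), v \rangle + C \|v\|^2
  \qquad \text{for all } x \in K \text{ and } \|v\| \leq 1 .
\]
For all large $t$, we have $x_t \in K$ and $\|\grad f(x_t)\| < \min(\varepsilon, 1/\bar\alpha)$.
From then on no reset occurs, and every trial step size $\alpha \leq \bar\alpha$ satisfies
\[
  f(x_t) - f(g_\alpha(x_t)) \geq (1 - C\alpha) \, \alpha \|\grad f(x_t)\|^2 .
\]
So the step size changes only by being multiplied by $\tau$, and only while it exceeds $(1-r)/C$.
This can happen only finitely many times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\calE$ be the countable set of exceptions in Lemma~\ref{lem:luzin}, and take $\bar\alpha > 0$ outside the countable set $\bigcup_{i \geq 0} \tau^{-i}\calE$.
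Then $g_\alpha$ has the Luzin $N^{-1}$ property for every $\alpha \in \Lambda$.

Let $\alpha \in \Lambda$.
By \eqref{eq:Dgcrit}, Lemma~\ref{lem:local} applies to $g_\alpha$ at every strict saddle.
By Lindel\"of's lemma, the strict saddles are thus covered by countably many open sets $U_{\alpha,j}$ with $W(g_\alpha, U_{\alpha,j})$ null.
Hence
\[
  N = \bigcup_{\alpha \in \Lambda} \bigcup_j W(g_\alpha, U_{\alpha,j})
\]
is null.

Suppose the run started at $x_0$ converges to a strict saddle $x^*$.
By Lemma~\ref{lem:stable}, its step sizes eventually equal some $\alpha \in \Lambda$.
Choose $j$ with $x^* \in U_{\alpha,j}$.
The iterates eventually stay in this open set, so $x_t \in W(g_\alpha, U_{\alpha,j}) \subseteq N$ for all large $t$.
Therefore
\[
  x_0 \in \bigcup_{t \geq 1} \ \bigcup_{(a_1, \ldots, a_t) \in \Lambda^t} (g_{a_t} \circ \cdots \circ g_{a_1})^{-1}(N).
\]
The right-hand side does not depend on the run, and it is a countable union of null sets.
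\end{proof}

The proof is complete.
We add two remarks on its scope.

\begin{remark} \label{rem:sharp}
Countability is optimal, as a variation on \citep[Rem.~6]{musat2025} shows.
Given any $a_1, a_2, \ldots > 0$, take a smooth $f \colon \reals \to \reals$ with
\[
  f(x) = -\frac{x^2}{2} \ \text{ on } [-1,1],
  \qquad
  f(x) = \frac{x^2 + (2k+1)^2}{2a_k} \ \text{ on } [2k, 2k+1] \text{ for each } k \geq 1 .
\]
If $\bar\alpha = a_k$ and $x_0 \in [2k, 2k+1]$, the first trial step lands on the strict saddle $0$.
It is accepted, because $f(x_0) - f(0) \geq x_0^2/a_k = \bar\alpha f'(x_0)^2$.
So avoidance fails for every $\bar\alpha \in \{a_1, a_2, \ldots\}$.
\end{remark}

\begin{remark}
The proof applies to any rule that picks positive step sizes from a fixed countable set disjoint from $\calE$, provided they are eventually constant on runs that converge to a strict saddle.
In particular, Riemannian GD with a constant step size $\alpha > 0$ avoids strict saddles for all but countably many $\alpha$.
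With Lemma~\ref{lem:luzin}, this sharpens \citep[Thms.~7 and~8]{musat2025} as well.
\end{remark}

\section{Perspectives}

Two questions raised by \citet{musat2025} are not settled here, but the proof shows where each one enters.
\begin{itemize}
\item \textbf{The standard Armijo rule.}
Lemma~\ref{lem:local} compares two trajectories driven by the same map.
With $\varepsilon = 0$, two runs that converge to a saddle may pick different step sizes infinitely often, and the convexity argument no longer applies.

\item \textbf{Weaker assumptions on the retraction.}
Analyticity is used once, to show that for each $x$ the step sizes making $\D g_\alpha(x)$ singular do not accumulate.
Theorem~\ref{thm:main} holds for any smooth retraction and $C^2$ cost with that property.
It would be useful to have other checkable conditions that imply it.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem[Agmon and Nirenberg(1967)]{agmon1967}
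S.~Agmon and L.~Nirenberg.
Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space.
\emph{Communications on Pure and Applied Mathematics}, 20:207--229, 1967.

\bibitem[Cheridito et~al.(2022)]{cheridito2022}
P.~Cheridito, A.~Jentzen, and F.~Rossmannek.
Gradient descent provably escapes saddle points in the training of shallow ReLU networks.
arXiv:2208.02083, 2022.

\bibitem[Cr\u{a}ciun and Ghoshdastidar(2025)]{craciun2025}
A.~Cr\u{a}ciun and D.~Ghoshdastidar.
Non-singularity of the gradient descent map for neural networks with piecewise analytic activations.
arXiv:2510.24466, 2025.

\bibitem[Dixit et~al.(2021)]{dixit2021}
R.~Dixit, M.~G\"urb\"uzbalaban, and W.~U. Bajwa.
Boundary conditions for linear exit time gradient trajectories around saddle points: analysis and algorithm.
arXiv:2101.02625, 2021.

\bibitem[Hirsch et~al.(1977)]{hirsch1977}
M.~W. Hirsch, C.~C. Pugh, and M.~Shub.
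\emph{Invariant Manifolds}.
Lecture Notes in Mathematics 583. Springer, 1977.

\bibitem[Jin et~al.(2017)]{jin2017}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan.
How to escape saddle points efficiently.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Katok and Hasselblatt(1995)]{katok1995}
A.~Katok and B.~Hasselblatt.
\emph{Introduction to the Modern Theory of Dynamical Systems}.
Cambridge University Press, 1995.

\bibitem[Lee et~al.(2016)]{lee2016}
J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
Gradient descent only converges to minimizers.
In \emph{Conference on Learning Theory}, 2016.

\bibitem[Lee et~al.(2019)]{lee2019}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
First-order methods almost always avoid strict saddle points.
\emph{Mathematical Programming}, 176:311--337, 2019.

\bibitem[Lewowicz(1980)]{lewowicz1980}
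J.~Lewowicz.
Lyapunov functions and topological stability.
\emph{Journal of Differential Equations}, 38:192--209, 1980.

\bibitem[Mu\c{s}at and Boumal(2025)]{musat2025}
A.-A. Mu\c{s}at and N.~Boumal.
Gradient descent avoids strict saddles with a simple line-search method too.
arXiv:2507.13804, 2025.
Numbering refers to the version dated September 2026.

\bibitem[Mu\c{s}at and Boumal(2026)]{musat2026}
A.-A. Mu\c{s}at and N.~Boumal.
A non-autonomous center-stable set theorem for saddle avoidance in optimization.
arXiv:2603.02782, 2026.

\bibitem[Panageas and Piliouras(2017)]{panageas2017}
I.~Panageas and G.~Piliouras.
Gradient descent only converges to minimizers: non-isolated critical points and invariant regions.
In \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem[Qiu et~al.(2026)]{qiu2026}
J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang.
Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework.
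arXiv:2608.03001, 2026.

\end{thebibliography}

\end{document}
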